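\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{fullpage}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\def\ex{\mathbb{E}}
\def\var{\mathbb{V}}

\begin{document}
\parindent 0pt
\parskip 7pt

\title{Long memory and the unit root of aggregated AR(1) processes: A proof by expanding a square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Consider the aggregate of AR(1) processes that share a common shock and whose random parameter lies in $[0,1]$. Candelpergher, Miniconi and Pelgrin (2015) proved by complex analysis that the series of its autoregressive coefficients converges, and they found its sum. A shorter proof is available from Kaluza's (1928) induction for log-convex sequences. We give a proof that needs neither log-convexity nor that induction. Expanding one square shows that each coefficient is a mean square, and monotone convergence then gives the theorem. The same identity yields absolute convergence when the parameter lies in $[-1,1]$.
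\medskip

\noindent JEL Classification Code: C2, C22.
\medskip

\noindent Keywords: Aggregation, Long memory, Unit root, Reciprocal power series.
\end{abstract}

\section{Introduction}

An average of many short-memory series can have long memory. For AR(1) processes with a random parameter $\varphi$, the outcome depends on how much mass the distribution of $\varphi$ puts near one (Granger, 1980; Zaffaroni, 2004). The common component of the aggregate has moving average coefficients $u_k=\ex(\varphi^k)$, while its autoregressive coefficients $a_k$ are nonlinear functions of these moments (Lewbel, 1994). The main theorem of Candelpergher, Miniconi and Pelgrin (2015, Theorem 1), henceforth CMP, states that for $\varphi$ in the unit interval the series $\sum a_k$ converges and
\begin{equation}
\sum_{k=1}^{\infty}a_k=\lim_{r\rightarrow1^-}\frac{m(r)}{1+m(r)},
\qquad\text{where } m(r)=\sum_{k=1}^{\infty}u_kr^k. \label{main}
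\end{equation}
The aggregate therefore has a unit root exactly when $\sum u_k=\infty$. The difficulty is the convergence of $\sum a_k$. CMP leave the sign of $a_k$ open. They show instead that $m/(1+m)$ is univalent in the unit disc and continuous up to the boundary, and then apply the area formula and Tauber's theorem.

The sign is in fact classical, and it gives the simplest earlier route to (\ref{main}) that we know. Kaluza (1928) showed that $a_k\geq0$ whenever $(u_k)$ is positive and log-convex.\footnote{See also Hardy (1949, p.~68) and Carlitz (1959), and Baricz, Vesti and Vuorinen (2011) for the history. Zamparo (2021, Appendix H) gives a compact version of the induction. Richter and Sautel (2022, Section 6) recall the application to moments.} Written out in full, this route has four steps: (i) set aside the case $\varphi=0$, so that the ratios $u_{k+1}/u_k$ are defined; (ii) show by the Cauchy--Schwarz inequality that these ratios are nondecreasing; (iii) prove $a_{n+1}\geq0$ by strong induction, using the ratios to compare the equations that define $a_n$ and $a_{n+1}$ term by term; (iv) sum the series by monotone convergence.

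In this paper we keep step (iv) and replace the other three by one identity. With $k=\lfloor n/2\rfloor$,
\begin{equation}
a_n=\ex\Bigl[\varphi^{\,n-2k}\bigl(\varphi^k-a_1\varphi^{k-1}-\cdots-a_k\bigr)^2\Bigr]. \label{square}
\end{equation}
Its proof consists of expanding a square and reading off one coefficient. The sign of $a_n$ is then visible without any inequality between moments and without any knowledge of the signs of $a_1,\ldots,a_{n-1}$. Since (\ref{square}) does not require $\varphi\geq0$, it also handles the negative parameters that CMP exclude, for which log-convexity can fail.

Two ingredients come from elsewhere. On the one hand, the square that we expand is the error term of Newton's iteration for a reciprocal (Schulz, 1933; Sieveking, 1972; Kung, 1974). On the other hand, it is known that $(a_n)$ inherits a moment structure from $(u_n)$. This appears in renewal theory (Horn, 1970) and in noncommutative probability, where the $a_n$ are called Boolean cumulants (Speicher and Woroudi, 1997). In particular, (\ref{square}) can also be deduced from the operator representation of these cumulants (Jekel and Liu, 2019, Section 9.2).\footnote{On the space of centered square-integrable variables, let $T$ be multiplication by $\varphi$ followed by centering, and let $B=\varphi-a_1$. The representation reads $a_n=\langle B,T^{n-2}B\rangle$ for $n\geq2$, and one splits the power of the self-adjoint operator $T$ in two.} Thus we claim neither the positivity nor the moment structure as new. Our contribution is the direct proof of (\ref{square}), and so of (\ref{main}), from Newton's error term, for which we know of no earlier source. None of the results cited here is used in our proofs.

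Section 2 recalls the model and defines the coefficients. Section 3 states the identity, the main theorem and their consequences. Section 4 gives three examples and Section 5 concludes. Appendix A contains the entire proof of the main theorem, and Appendix B proves the remaining statements.

\section{The aggregation model}

This section fixes the setting and the notation, which are those of CMP.

\subsection{Individual processes}

Unit $i=1,\ldots,N$ follows
\begin{equation*}
x_{i,t}=\varphi_i\,x_{i,t-1}+\epsilon_t+\eta_{i,t},\qquad t\in\mathbb{Z},
\end{equation*}
where the $\varphi_i$ are independent draws of a random variable $\varphi$, the shock $\epsilon_t$ is common and the shock $\eta_{i,t}$ is idiosyncratic. Write $u_k=\ex(\varphi^k)$, with $\varphi^0=u_0=1$. We use two assumptions.

\textbf{Assumption 1:} $0\leq\varphi\leq1$ almost surely.

\textbf{Assumption 2:} $(\epsilon_t)$ is a centered white noise with variance $\sigma_\epsilon^2>0$, and $\sum u_k^2<\infty$.

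The main theorem needs only Assumption 1. The distribution of $\varphi$ is otherwise arbitrary: it may be degenerate or have atoms at $0$ and $1$. Assumption 2 serves in Section 3.3 to define the aggregate as a process in $\mathcal{L}^2$.

\subsection{The aggregate process}

The limit of the common component of $N^{-1}\sum_i x_{i,t}$ is described in two ways (Gon\c{c}alves and Gouri\'eroux, 1988; Lewbel, 1994):
\begin{align}
X_t&=\sum_{k=0}^{\infty}u_k\,\epsilon_{t-k} &&\text{(MA form)},\label{MA}\\
X_t&=\sum_{k=1}^{\infty}a_kX_{t-k}+\epsilon_t &&\text{(AR form)}.\label{AR}
\end{align}
The passage to the limit in $N$ plays no part below. We take (\ref{MA}) as the definition of $X_t$ and verify (\ref{AR}) in Theorem \ref{th_process}. The autoregressive coefficients are defined by
\begin{equation}
a_k=\ex[A_k],\qquad A_1=\varphi,\qquad A_{k+1}=(A_k-a_k)\varphi. \label{rec}
\end{equation}
Introduce the formal power series
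\begin{equation*}
m(z)=\sum_{k\geq1}u_kz^k,\qquad a(z)=\sum_{k\geq1}a_kz^k,\qquad U=1+m,\qquad \Phi=1-a.
\end{equation*}
Like the earlier proofs, ours starts from the usual restatement of (\ref{rec}).

\begin{proposition}\label{prop_conv}
For any bounded real random variable $\varphi$,
\begin{equation}
u_n=\sum_{k=1}^{n}a_ku_{n-k}\quad(n\geq1),\qquad\text{that is,}\qquad U\Phi=1. \label{conv}
\end{equation}
\end{proposition}

Proof: See Appendix A.

\section{Mean squares and the sum of the autoregressive coefficients}

We first state the formula for a single coefficient, then sum the coefficients, and finally return to the process $(X_t)$.

\subsection{The coefficient $a_n$}

Let $P$ be the lag series $\Phi$ truncated after lag $k$. The error $\Phi-P$ starts at degree $k+1$, so its square has no effect up to degree $2k+1$. Expanding $U(\Phi-P)^2$ therefore expresses $a_{2k}$ and $a_{2k+1}$ as quadratic forms in the coefficients of $P$.

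\begin{proposition}\label{prop_square}
Let $\varphi$ be a bounded real random variable, $n\geq1$ and $k=\lfloor n/2\rfloor$. Then
\begin{equation*}
a_n=\ex\Bigl[\varphi^{\,n-2k}\bigl(\varphi^k-a_1\varphi^{k-1}-\cdots-a_k\bigr)^2\Bigr],
\end{equation*}
where the expression in parentheses is $1$ when $k=0$.
\end{proposition}

Proof: See Appendix A.

For $k\geq1$ the expression in parentheses is $A_k-a_k$, so that
\begin{equation}
a_{2k}=\var[A_k],\qquad a_{2k+1}=\ex\bigl[\varphi\,(A_k-a_k)^2\bigr]. \label{variance}
\end{equation}
This extends the familiar relation $a_2=\var[\varphi]$ to all higher lags.

\subsection{The convergence of $\sum_{k\geq1}a_k$}

Under Assumption 1, Proposition \ref{prop_square} displays $a_n$ as the expectation of a nonnegative variable. We may therefore let $r$ increase to one inside the series $a(r)$, and we obtain the theorem of CMP.

\begin{theorem}\label{th_main}
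Under Assumption 1, the coefficients defined by (\ref{rec}) are nonnegative, their series converges, and
\begin{equation*}
\sum_{k=1}^{\infty}a_k=\lim_{r\rightarrow1^-}\frac{m(r)}{1+m(r)}\leq 1.
\end{equation*}
\end{theorem}

Proof: See Appendix A.

The unit root characterization (Proposition 3 and Corollary 1 of CMP) follows.

\begin{corollary}\label{cor_root}
Under Assumption 1, and with the convention $1/\infty=0$,
\begin{equation*}
\Phi(1)=1-\sum_{k=1}^{\infty}a_k=\Bigl(\sum_{k=0}^{\infty}u_k\Bigr)^{-1}.
\end{equation*}
Hence $\sum a_k=1$ if and only if $\sum u_k=\infty$. Moreover, $\Phi(z)\neq0$ for $|z|\leq1$, $z\neq1$.
\end{corollary}

Proof: See Appendix B.

Three remarks are in order. First, the proof of Theorem \ref{th_main} treats short memory, long memory and degenerate distributions together. Second, it uses the fact that the $u_k$ are moments, so it does not reprove Kaluza's theorem for general log-convex sequences. Third, it applies where that theorem does not. If $\varphi$ can be negative, the odd coefficients can be negative too, but (\ref{variance}) shows that from lag three on they are dominated by the even ones. This leads to the next result.

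\begin{proposition}\label{prop_signed}
If $-1\leq\varphi\leq1$ almost surely, then $\sum_{k\geq1}|a_k|\leq3$ and (\ref{main}) holds.
\end{proposition}

Proof: See Appendix B.

\subsection{Consequences for the aggregate time series}

Say that a stationary process has long memory if its autocovariances are not summable. The following statement contains Theorem 2 of CMP.

\begin{theorem}\label{th_process}
Under Assumptions 1 and 2, the process (\ref{MA}) satisfies (\ref{AR}), where the series converges absolutely in $\mathcal{L}^2$. The following are equivalent: $(X_t)$ has long memory; $\sum u_k=\infty$; $\sum a_k=1$.
\end{theorem}

Proof: See Appendix B.

Under long memory, $X_t-\epsilon_t$ is thus a weighted average of past values of the aggregate, with nonnegative weights given by (\ref{square}).

\section{Examples}

The first two distributions below are among those studied by CMP. The third lies outside their assumptions.

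\paragraph{Beta distribution}
Let $\varphi$ have the distribution $B(p,q)$ with $p,q>0$. Then $\sum_{k\geq0}u_k=\ex[(1-\varphi)^{-1}]$ equals $(p+q-1)/(q-1)$ if $q>1$ and is infinite otherwise. Corollary \ref{cor_root} recovers the values found by CMP, namely $\sum a_k=p/(p+q-1)$ for $q>1$ and $\sum a_k=1$ for $q\leq1$.

\paragraph{Uniform distribution}
For $p=q=1$ we have $u_k=1/(k+1)$ and $a_1=1/2$. Proposition \ref{prop_square} gives
\begin{align*}
a_2&=\int_0^1\Bigl(x-\frac12\Bigr)^2dx=\frac1{12}, &
a_3&=\int_0^1x\Bigl(x-\frac12\Bigr)^2dx=\frac1{24},\\
a_4&=\int_0^1\Bigl(x^2-\frac x2-\frac1{12}\Bigr)^2dx=\frac{19}{720}, &
a_5&=\int_0^1x\Bigl(x^2-\frac x2-\frac1{12}\Bigr)^2dx=\frac3{160}.
\end{align*}
These agree with the Taylor coefficients of $a(z)=1+z/\log(1-z)$.

\paragraph{Parameters of both signs}
Let $\varphi$ be uniform on $[-1/2,1]$, so that
\begin{equation*}
u_k=\frac23\cdot\frac{1-(-1/2)^{k+1}}{k+1}.
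\end{equation*}
This sequence is not log-convex, since $u_2^2=1/16>5/128=u_1u_3$. Its terms are positive and their series diverges, so $m(r)\rightarrow\infty$ as $r\rightarrow1^-$. By Proposition \ref{prop_signed}, $\sum a_k$ converges absolutely and its sum is one.

\section{Conclusion}

When the random parameter lies in $[0,1]$, every autoregressive coefficient of the aggregate is a mean square, as one sees by squaring the error of a truncated lag series. The theorem of CMP then follows by monotone convergence. The same identity gives absolute convergence, with the same formula for the sum, for every distribution on $[-1,1]$.

\section*{Appendix: Proofs}

\subsection*{Appendix A}

\textbf{Proof of Proposition \ref{prop_conv}.} Unrolling (\ref{rec}) gives $A_n=\varphi^n-\sum_{k=1}^{n-1}a_k\varphi^{n-k}$. Take expectations. $\square$

\textbf{Proof of Proposition \ref{prop_square}.} Write $P=1-a_1z-\cdots-a_kz^k=\sum_{i=0}^kb_iz^i$. Since $U\Phi=1$,
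\begin{equation*}
U(\Phi-P)^2=\Phi-2P+UP^2 .
\end{equation*}
There is no term in $z^n$ on the left, because $n<2k+2$, and none in $P$, because $n>k$. Hence $a_n$ is the coefficient of $z^n$ in $UP^2$. As $2k\leq n$, this coefficient is
\begin{equation*}
\sum_{i,j=0}^{k}b_ib_j\,u_{n-i-j}
=\ex\Bigl[\varphi^{\,n-2k}\Bigl(\sum_{i=0}^kb_i\varphi^{k-i}\Bigr)^2\Bigr].\qquad\square
\end{equation*}

\textbf{Proof of Theorem \ref{th_main}.} Since $\varphi\geq0$, Proposition \ref{prop_square} gives $a_n\geq0$. For $0\leq r<1$, multiply (\ref{conv}) by $r^n$ and sum these nonnegative terms to get $m(r)=a(r)(1+m(r))$. Here $m(r)$ is finite because $u_n\leq1$. By monotone convergence,
\begin{equation*}
\sum_{n=1}^{\infty}a_n=\lim_{r\rightarrow1^-}a(r)=\lim_{r\rightarrow1^-}\frac{m(r)}{1+m(r)}\leq1.\qquad\square
\end{equation*}

\subsection*{Appendix B}

Nothing in this part is needed for Theorem \ref{th_main}.

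\textbf{Proof of Corollary \ref{cor_root}.} By monotone convergence, $1+m(r)\rightarrow\sum_{k\geq0}u_k$ as $r\rightarrow1^-$, so Theorem \ref{th_main} gives the value of $\Phi(1)$. It also shows that $\Phi(z)$ converges absolutely for $|z|\leq1$, with
\begin{equation*}
\operatorname{Re}\Phi(z)\geq\sum_{k\geq1}a_k\bigl(1-\operatorname{Re}z^k\bigr)\geq a_1(1-\operatorname{Re}z).
\end{equation*}
If $a_1>0$, this is positive for $z\neq1$. If $a_1=0$, then $\varphi=0$ almost surely and $\Phi=1$. $\square$

\textbf{Proof of Proposition \ref{prop_signed}.} For $k\geq1$, Eq. (\ref{variance}) and $|\varphi|\leq1$ give
\begin{equation*}
|a_{2k+1}|\leq a_{2k},\qquad 0\leq a_{2k+2}=\var\bigl[\varphi(A_k-a_k)\bigr]\leq\ex\bigl[(A_k-a_k)^2\bigr]=a_{2k}.
\end{equation*}
Since $|a_1|\leq1$ and $a_2\leq1$, we have $|a_n|\leq1$ for all $n$. Thus $a(r)$ and $U(r)$ converge absolutely for $-1<r<1$, and (\ref{conv}) gives $(1-a(r))U(r)=1$. As $U(r)=\ex[(1-r\varphi)^{-1}]>0$, it follows that $a(r)=m(r)/(1+m(r))<1$. Therefore
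\begin{equation*}
\sum_{k\geq1}a_{2k}=\lim_{r\rightarrow1^-}\frac{a(r)+a(-r)}{2}\leq1
\end{equation*}
by monotone convergence, and $\sum|a_n|\leq|a_1|+2\sum a_{2k}\leq3$. Dominated convergence now gives $a(r)\rightarrow\sum a_n$, which is (\ref{main}). $\square$

\textbf{Proof of Theorem \ref{th_process}.} By stationarity and Theorem \ref{th_main}, $\sum_k\|a_kX_{t-k}\|_2\leq\|X_0\|_2<\infty$. The sum $Y_t=\sum_{k\geq1}a_kX_{t-k}$ lies in the closed span of the orthogonal variables $\epsilon_{t-n}$, $n\geq1$, and by (\ref{conv})
\begin{equation*}
\ex[Y_t\,\epsilon_{t-n}]=\sigma_\epsilon^2\sum_{k=1}^na_ku_{n-k}=\sigma_\epsilon^2u_n .
\end{equation*}
Hence $Y_t=X_t-\epsilon_t$. The autocovariances $\sigma_\epsilon^2\sum_{k\geq0}u_ku_{k+|h|}$ are nonnegative, and their sum over $h\in\mathbb{Z}$ is $\sigma_\epsilon^2(\sum_{k\geq0} u_k)^2$. So long memory is equivalent to $\sum u_k=\infty$, and Corollary \ref{cor_root} completes the proof. $\square$

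\section*{References}
\small

Baricz, \'A., Vesti, J. and Vuorinen, M. (2011). On Kaluza's sign criterion for reciprocal power series. \emph{Annales Universitatis Mariae Curie-Sk\l odowska, Sectio A} 65(2), 1--16.

Candelpergher, B., Miniconi, M. and Pelgrin, F. (2015). Long-memory process and aggregation of AR(1) stochastic processes: A new characterization. arXiv:1506.07446.

Carlitz, L. (1959). Solution of Advanced Problem 4803. \emph{American Mathematical Monthly} 66, 430.

Gon\c{c}alves, E. and Gouri\'eroux, C. (1988). Agr\'egation de processus autor\'egressifs d'ordre 1. \emph{Annales d'\'Economie et de Statistique} 12, 127--149.

Granger, C.W.J. (1980). Long memory relationships and the aggregation of dynamic models. \emph{Journal of Econometrics} 14, 227--238.

Hardy, G.H. (1949). \emph{Divergent Series}. Oxford: Clarendon Press.

Horn, R.A. (1970). On moment sequences and renewal sequences. \emph{Journal of Mathematical Analysis and Applications} 31, 130--135.

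Jekel, D. and Liu, W. (2019). An operad of non-commutative independences defined by trees. arXiv:1901.09158.

Kaluza, T. (1928). \"Uber die Koeffizienten reziproker Potenzreihen. \emph{Mathematische Zeitschrift} 28, 161--170.

Kung, H.T. (1974). On computing reciprocals of power series. \emph{Numerische Mathematik} 22, 341--348.

Lewbel, A. (1994). Aggregation and simple dynamics. \emph{American Economic Review} 84, 905--918.

Richter, S. and Sautel, J. (2022). Multivariable versions of a lemma of Kaluza's. arXiv:2208.07349.

Schulz, G. (1933). Iterative Berechnung der reziproken Matrix. \emph{Zeitschrift f\"ur Angewandte Mathematik und Mechanik} 13, 57--59.

Sieveking, M. (1972). An algorithm for division of power series. \emph{Computing} 10, 153--156.

Speicher, R. and Woroudi, R. (1997). Boolean convolution. In \emph{Free Probability Theory}, Fields Institute Communications 12, 267--279.

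Zaffaroni, P. (2004). Contemporaneous aggregation of linear dynamic models in large economies. \emph{Journal of Econometrics} 120, 75--102.

Zamparo, M. (2021). Renewal model for dependent binary sequences. arXiv:2108.11293.

\end{document}
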